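# A Tradeoff between Shots and Loss Degree in Data-Driven Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk, Wagner and Woodruff (NeurIPS 2021) sped up the training of sketches for low rank approximation in two ways: by using only a few training matrices, and by replacing the true error with a polynomial loss of degree four. We study how far these ideas can be pushed. Our learner sees $t$ random training matrices, together with the exact average over the whole training set of a degree-$D$ polynomial loss fixed in advance.

For $n\times n$ inputs and target rank $k$, we show that unless $(t+1)(D+1)^2=\widetilde\Omega(n/k)$, the learned $m$-row sketch has worst-case error of order $k/m$, like an untrained one (for $k\le m\ll n$). This holds even when a sparse $k$-row sketch has small error and all inputs share one two-level spectrum. For square matrices with this spectrum, the entire tradeoff is tight up to polylogarithmic factors. It is attained by a learner that uses a power of their loss and outputs a dense $6k$-row sketch. For $2d\times d$ matrices, we show that $\Omega(d/k)$ training matrices are needed at every degree.

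## 1 Introduction

Sketching is a standard way to compute a low rank approximation (LRA) of a large matrix $A$. One forms $SA$ for a matrix $S$ with few rows, and searches for the approximation in the row space of this product [16, 4]. A random $S$ with $m$ rows has relative error about $k/m$ for target rank $k$. When many related inputs are available, one can try to do better by learning $S$ from them [11].

**Fast training.** Minimizing the true error over a training set is expensive. Indyk, Wagner and Woodruff [12] proposed two shortcuts. The first is to use few *shots*, meaning random training matrices: 1Shot1Vec and 1Shot2Vec use one, and FewShotSGD uses two or three. The second is to train on a surrogate loss that is a quartic polynomial in $S$. Both work well in their experiments.

**The question.** The guarantees in [12] concern one matrix at a time. They do not say that training finds a good sketch for the training set when one exists. One might hope to obtain this with a few more shots, a better polynomial, or exact minimization over all the data. How many shots, and what degree, does it take?

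### 1.1 Our Results

We answer this question for *spiked* matrices, which have $k$ equal large singular values and a flat tail of comparable total mass. The learner may combine $t$ shots with complete knowledge of an averaged loss of degree $D$.

**Lower bound (Theorem 2.1).** Suppose $(t+1)(D+1)^2\le c\epsilon^5 n/(k\log^2 n)$ and $k\le m\le c\epsilon n$. Then on some training set of $n\times n$ spiked matrices, the learner's $m$-row sketch has expected error at least $(1-\epsilon)k/(k+m)$. On the same set, a $k$-row sketch with a single $\pm1$ per column has error at most $\epsilon$.

For comparison, a Gaussian sketch has expected error at most $k/(m-k-1)$, so training gains almost nothing when $m\gg k$. In particular, for fixed $\epsilon$, constant degree requires $\widetilde\Omega(n/k)$ shots, and a constant number of shots requires degree $\widetilde\Omega(\sqrt{n/k})$.

**Matching algorithm (Theorem 2.2).** Suppose $(t+1)(D+1)^2\ge C(n/k)\log n$. Then on square spiked matrices one can learn a $6k$-row sketch with expected error $O(\log^{3/2}n)\sqrt{\mathrm{OPT}+k/n}$, where $\mathrm{OPT}$ is the best error of a $k$-row sketch. The loss is that of [12] raised to a power.

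**Tall matrices (Theorem 2.3).** For $2d\times d$ spiked matrices, the lower bound holds at every degree as long as $t+1\le c\epsilon^3d/k$.

**Limitations.** The lower bounds are worst-case and do not contradict the experiments in [12]. The hard training sets are weighted, depend on the learner, and may be exponentially large. The loss must be fixed in advance, so losses chosen adaptively or with hidden randomness are not covered. Theorem 2.3 relies on very fine numerical precision. Theorem 2.2 outputs a dense sketch and makes no claim about running time. We have not optimized the powers of $\epsilon$ and $\log n$.

### 1.2 Preliminaries

**Sketch-based LRA.** For $A\in\mathbb R^{n\times d}$ with $n\ge d$, let $A_k$ be its best rank-$k$ approximation. As in [12], $\mathrm{SCW}(S,A)$ denotes the best approximation of rank at most $k$ whose rows lie in the row space of $SA$. Define

$$\mathrm{err}(S,A)=\frac{\|A-\mathrm{SCW}(S,A)\|_F^2}{\|A-A_k\|_F^2}-1 .$$

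A *training set* $\mathcal A$ is a finitely supported distribution on matrices, and $\mathrm{err}(S,\mathcal A)=\mathbb E_{A\sim\mathcal A}\,\mathrm{err}(S,A)$. The Gaussian bound quoted above holds for $m\ge k+2$ by the standard analysis [9, 3].

**Spiked matrices.** Throughout, $N=d/k$ is an integer with $N\ge6$. We call $A$ *spiked* if its top $k$ singular values equal $\sqrt N$ and the other $d-k$ equal $1$. Then $\|A\|_F^2\le 3\|A-A_k\|_F^2$, so additive and relative error agree up to a constant factor.

**Polynomial losses.** Let $\bar U\in\mathbb R^{n\times d}$ hold the left singular vectors of $A$, and let $U$ hold the top $k$ of them. The loss of [12] is

$$\ell_{\mathrm{IWW}}(S,A)=\|U^\top S^\top S\bar U-U^\top\bar U\|_F^2 .$$

In general, a *loss of degree $D$* assigns to each $A$ a polynomial $\ell(\cdot,A)$ of degree at most $D$ in at most $n^2$ variables, the entries of $S$. Its coefficients may be arbitrary functions of $A$.

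**Learners.** A *$(t,D)$-learner* consists of a loss of degree $D$ and a randomized procedure with unlimited computation. The procedure receives

- all coefficients of $L_{\mathcal A}(S)=\mathbb E_{A\sim\mathcal A}\,\ell(S,A)$, exactly, and
- $t$ independent draws from $\mathcal A$.

It outputs any matrix $S\in\mathbb R^{m\times n}$.

For example, 1Shot2Vec is a $(1,0)$-learner, and $t$ steps of FewShotSGD form a $(t,0)$-learner. Exact minimization of the averaged $\ell_{\mathrm{IWW}}$ is a $(0,4)$-learner, whether the sparsity pattern is random or optimized. A learner may also append random rows as a safeguard.

We write $c,C$ for positive absolute constants, $\|\cdot\|$ for the Euclidean or operator norm, and $Qf$ for the expectation of $f$ under $Q$.

### 1.3 Related Work

The closest results on learned LRA concern samples alone. Bartlett, Indyk and Wagner [2] proved sample complexity bounds for sparse sketches that are nearly linear in $n$, including a lower bound. Sakaue and Oki [15] improved the upper bound. A sample lower bound does not constrain a learner that also knows an exact average over the whole training set, as ours does. Such learners include the method of Li et al. [13] that chooses a sparsity pattern from the average training matrix. For untrained sketches, Epperly and Webber [7] give sharp worst-case bounds.

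Technically, the closest work is that of Dagan and Feldman [5]. They use moment matching to prove lower bounds for non-adaptive statistical queries in large-margin classification. Passing from matched moments to indistinguishability by arbitrary bounded functions is also central to [17, 6], and we follow this strategy. Our construction must additionally withstand exact answers and random samples at once. To our knowledge, the resulting tradeoff and the matching algorithm are new.

## 2 Shots versus Degree

### 2.1 Lower Bound

**Theorem 2.1.** *Let $\epsilon\in(0,1)$ and $k\le m\le c\epsilon n$, and suppose*

$$(t+1)(D+1)^2\le \frac{c\,\epsilon^5\, n}{k\log^2 n}.$$

*For every $(t,D)$-learner with $m$ output rows, there is a training set $\mathcal A$ of $n\times n$ spiked matrices such that:*

1. *Some $S^*\in\mathbb R^{k\times n}$ with at most one nonzero per column has $\mathrm{err}(S^*,\mathcal A)\le\epsilon$.*
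2. *The learner's output $S$ has $\mathbb E\,\mathrm{err}(S,\mathcal A)\ge(1-\epsilon)\dfrac{k}{k+m}$.*

*The nonzero entries of $S^*$ can be taken to be $\pm1$.*

### 2.2 A Matching Algorithm

The algorithm builds a chain of subspaces, halving the allowed dimension at each step. It chooses each subspace from a covariance matrix that discounts the directions already served by earlier subspaces.

---

**Algorithm 1:** Learning a sketch by halving

1. Set $J=\lceil\log_2N\rceil$, $w_j=2^{J-j}k$ for $0\le j\le J$, and $P_0=I_n$. Once $P_0,\dots,P_j$ are defined, write
$$X_j=\sum_{i\le j}\frac{P_i}{w_i},\qquad R_j=(I_k+nU^\top X_jU)^{-1},\qquad C_j=\mathbb E_{A\sim\mathcal A}\,[P_jUR_jU^\top P_j].$$
2. **For** $j=0,\dots,J-1$:
   - From the loss or from fresh shots, compute $\widehat C_j\succeq0$ supported on the range of $P_j$, such that
   $$C_j\preceq2\widehat C_j+I/N,\qquad \operatorname{tr}\widehat C_j\le 2w_j/N. \tag{1}$$
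   - Let $P_{j+1}$ project onto the top $\min(w_{j+1},\operatorname{rank}P_j)$ eigenvectors of $\widehat C_j$ in that range.
3. **Return** $S=HX_J^{1/2}$, where $H\in\mathbb R^{6k\times n}$ is standard Gaussian.

---

**Theorem 2.2.** *Suppose $(t+1)(D+1)^2\ge C(n/k)\log n$. Then Algorithm 1 can be implemented as a $(t,D)$-learner with loss $\ell_{\mathrm{IWW}}^{\lfloor D/4\rfloor}$. For every training set $\mathcal A$ of $n\times n$ spiked matrices and every $S^*\in\mathbb R^{k\times n}$, its output satisfies*

$$\mathbb E\,\mathrm{err}(S,\mathcal A)\le C\log^{3/2}n\cdot\sqrt{\mathrm{err}(S^*,\mathcal A)+k/n}.$$

To compare the two theorems, take $m=6k$ and $N\ge\log^4n$. Consider square spiked training sets on which some $k$-row sketch has error at most $\log^{-4}n$.

- If $(t+1)(D+1)^2\le cN/\log^{22}n$, every learner has worst-case error at least $1/7-o(1)$.
- If $(t+1)(D+1)^2\ge CN\log n$, Algorithm 1 has error $O(\log^{-1/2}n)$.

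### 2.3 Tall Matrices

Theorem 2.2 does not extend to rectangular inputs, even with aspect ratio two.

**Theorem 2.3.** *Let $\epsilon\in(0,1)$, $n=2d$, $k\le m\le c\epsilon d$ and $t+1\le c\epsilon^3d/k$. For every $D$ and every $(t,D)$-learner with $m$ output rows, some training set of $2d\times d$ spiked matrices satisfies conclusions 1 and 2 of Theorem 2.1.*

### 2.4 Overview of Analysis

We describe the ideas for $k=1$ and constant $\epsilon$. Full proofs follow in the appendices.

**Lower bound: Theorem 2.1.** The top singular vector is a random sign vector with a bias of size $\gamma\approx1/\sqrt n$. The bias points along a hidden direction in a known $r$-dimensional space. A sketch aligned with this direction has small error, but $t$ shots cannot locate it when $r\gg t$.

The bias does show in the averaged loss. We therefore add a small fraction of decoy matrices that cancel its effect on the first $2q$ moments, where $q\approx D\log n$. The decoys have biases of size about $l\gamma\sqrt r$ for $l=1,\dots,q$. A bias cannot exceed $1$, so we need $q^2r\lesssim n$. This is the source of the tradeoff. A random embedding then hides the direction from any $n^{O(D)}$ statistics, and a small reweighting makes the averaged losses exactly equal.

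**Algorithm: Theorem 2.2.** The round in dimension $w$ can be carried out with a polynomial of degree about $\sqrt{n/w}$, or with about $w\log n$ shots. The loss therefore takes us down to dimension $n/D^2$, and the shots do the rest.

**Tall matrices: Theorem 2.3.** We replace each row by two rows, mixed by an angle. By pigeonhole, some pairs of angles are nearly indistinguishable to the loss. A sketch can still separate them, so we hide the bias in the choice of angle.

## A Proof of Theorem 2.1

We assume $\epsilon$ is below a small constant, and prove both conclusions with $O(\epsilon)$ in place of $\epsilon$. Rescaling $\epsilon$ gives the theorem. The same convention applies in Appendix C. Throughout, $\gamma=1/\sqrt{\epsilon N}$.

### A.1 Preliminaries

Let $\phi(z)=\frac{1-z}{1+(N-1)z}$. On $[0,1]$ it is convex and decreasing, takes values in $[0,1]$, and satisfies

$$\frac1{1+Nz}-\frac1N\le\frac{1-z}{1+Nz}\le\phi(z)\le\frac1{1+Nz}. \tag{2}$$

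**Lemma A.1.** *Let $A$ be square and spiked, and let $P$ project onto the row space of $S$. Then*

$$\tfrac1k\operatorname{tr}\phi(U^\top PU)\le\mathrm{err}(S,A)\le2 .$$

*The first inequality is an equality if $\operatorname{rank}S\ge k$.*

*Proof.* We may assume $S$ has orthonormal rows. Put $K=AA^\top=I+(N-1)UU^\top$. The columns of $V=A^\top S^\top(SKS^\top)^{-1/2}$ form an orthonormal basis of the row space of $SA$. The squared singular values of $AV$ are

$$\frac{1+(N^2-1)z}{1+(N-1)z}=N-(N-1)\phi(z),$$

where $z$ ranges over the eigenvalues of $SUU^\top S^\top$.

SCW captures the $k$ largest of these values, while $A_k$ captures $kN$. Dividing the difference by $\|A-A_k\|_F^2=k(N-1)$ gives the equality. If $\operatorname{rank}S<k$, each missing value costs $N$ instead of $(N-1)\phi(0)$. In all cases the error is at most $N/(N-1)\le2$. ∎

Write $x\in\{\pm1\}^d$ as blocks $x_1,\dots,x_k\in\{\pm1\}^N$. Let $U_x\in\mathbb R^{d\times k}$ be block diagonal with columns $x_b/\sqrt N$. Our hard inputs are the spiked matrices

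$$A_x=I+(\sqrt N-1)U_xU_x^\top .$$

If $S^*$ is block diagonal with rows $v_1,\dots,v_k\in\{\pm1\}^N$, Lemma A.1 gives

$$\mathrm{err}(S^*,A_x)=\frac1k\sum_b\phi\big(\langle v_b,x_b\rangle^2/N^2\big). \tag{3}$$

We write $P^{(b)}$ for the $b$th diagonal $N\times N$ block of $P$.

**Lemma A.2.**

*(a) Suppose $\langle v_b,x_b\rangle$ has variance at most $N$ and mean of absolute value at least $\gamma N/8$. Then $\mathbb E\,\phi(\langle v_b,x_b\rangle^2/N^2)\le512\epsilon$.*

*(b) Let $S\in\mathbb R^{m\times d}$ and $x$ be jointly random, with $k\le m\le\epsilon d$. Suppose there are events $E_1,\dots,E_k$, each of probability $p\ge1-O(\epsilon)$, such that*

$$\mathbb E\big[x_b^\top P^{(b)}x_b\mid E_b\big]\le(1+O(\epsilon))\,\mathbb E\operatorname{tr}P^{(b)}+O(\epsilon).$$

*Then $\mathbb E\,\mathrm{err}(S,A_x)\ge(1-O(\epsilon))\,k/(k+m)$.*

*Proof.* (a) By Chebyshev's inequality, $|\langle v_b,x_b\rangle|<\gamma N/16$ has probability at most $256\epsilon$. Otherwise (2) bounds $\phi$ by $256\epsilon$.

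(b) By convexity, $\operatorname{tr}\phi(U_x^\top PU_x)\ge\sum_b\phi(x_b^\top P^{(b)}x_b/N)$. Restrict the $b$th term to $E_b$ and apply Jensen's inequality. The expected error is at least $p\,\phi(\bar z)$, where $\bar z$ is the average of the conditional means of $x_b^\top P^{(b)}x_b/N$.

Since $\sum_b\operatorname{tr}P^{(b)}\le m$, we have $\bar z\le(m+O(\epsilon)(m+k))/d$. Hence $\bar z=O(\epsilon)$ and $1+N\bar z\le(1+O(\epsilon))(k+m)/k$. Now apply (2). ∎

The next lemma turns approximate agreement of losses into exact agreement. It uses a maximum-volume basis, also known as a barycentric spanner [1].

Fix a learner and a finite index set $\Omega$ of matrices. Let $\mathcal F$ be the space of functions on $\Omega$ spanned by the constant $1$ and the coefficients of the loss. Put

$$M=\dim\mathcal F\le n^{3D+1},\qquad \tau=\frac{\epsilon}{(t+1)M}.$$

**Lemma A.3.** *The space $\mathcal F$ has a basis $f_1,\dots,f_M:\Omega\to[-1,1]$ with the following property. For each distribution $Q_0$ on $\Omega$, there is a polynomial $L^*$ such that whenever a distribution $Q$ satisfies*

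$$\max_i|Qf_i-Q_0f_i|\le\tau, \tag{4}$$

*some training set $\mathcal A$ on $\Omega$ has $L_{\mathcal A}=L^*$ and $\mathcal A\ge Q/(1+M\tau)$ pointwise.*

*Proof.* Choose $a_1,\dots,a_M\in\Omega$ to maximize the absolute determinant of the evaluation matrix of some basis of $\mathcal F$. Let $f_i\in\mathcal F$ satisfy $f_i(a_j)=\mathbf 1[i=j]$. Cramer's rule gives $|f_i|\le1$. Also $\sum_if_i=1$, because $1\in\mathcal F$.

Put $e_i=Qf_i-Q_0f_i$, so that $\sum_ie_i=0$. By (4),

$$\mathcal A=\frac{Q+\sum_i(\tau-e_i)\delta_{a_i}}{1+M\tau}$$

is a probability distribution. It satisfies $\mathcal Af_i=(Q_0f_i+\tau)/(1+M\tau)$, which does not depend on $Q$. These values determine $L_{\mathcal A}$. ∎

Define the *blind error* on $Q$ as the learner's expected error when it receives $L^*$ and $t$ draws from $Q$, and is tested on a fresh draw from $Q$. We have $M\tau\le\epsilon$ and $(1+M\tau)^{-(t+1)}\ge1-\epsilon$. So the training set in Lemma A.3 satisfies

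$$\mathrm{err}(S^*,\mathcal A)\le\mathrm{err}(S^*,Q)+2\epsilon,\qquad \mathbb E\,\mathrm{err}(S,\mathcal A)\ge(1-\epsilon)\cdot(\text{blind error on }Q). \tag{5}$$

To bound the blind error, we combine the information argument of [14] with the quadratic form estimate of [10]. Mutual information is measured in nats.

**Lemma A.4.** *Let $\xi$ be a random vector with $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Let $B$ be a random matrix with $0\preceq B\preceq I$. Then*

$$\mathbb E\,\xi^\top B\xi\le4\sigma^2\big(\mathbb E\operatorname{tr}B+I(\xi;B)\big).$$

*Proof.* For fixed $B$ and a standard Gaussian $g$,

$$\mathbb E_\xi\, e^{\xi^\top B\xi/(4\sigma^2)}=\mathbb E_g\mathbb E_\xi\, e^{\langle B^{1/2}g,\xi\rangle/(\sqrt2\sigma)}\le\mathbb E_g\,e^{g^\top Bg/4}=\det(I-B/2)^{-1/2}\le e^{\operatorname{tr}B}.$$

Thus $F=\xi^\top B\xi/(4\sigma^2)-\operatorname{tr}B$ has $\mathbb Ee^F\le1$ under the product of the marginals. The Donsker–Varadhan inequality gives $\mathbb EF\le I(\xi;B)$ under the joint law. ∎

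### A.2 Hiding a Direction from Low Moments

For the rest of this appendix, $d=n$. Set

$$q=\lceil C(D+1)\log n\rceil,\qquad r=\lceil(t+1)/\epsilon^3\rceil,\qquad \rho_l=l\gamma/\sqrt\epsilon .$$

We take $C$ large and then $c$ small. The hypothesis of the theorem gives

$$\rho_q^2(2r+4)=\frac{q^2(2r+4)}{\epsilon^2N}\le\frac14 . \tag{6}$$

It also gives $\gamma\le1/2$, $r\le N/4$, $N\ge c^{-1}\log^2n$, and $t+1,\,1/\epsilon\le n$.

**Lemma A.5.** *There exist $p\ge1-O(\epsilon)$ and distributions $\omega_0$ and $\omega_s$, one for each unit vector $s\in\mathbb R^r$, with the following properties. They are supported in the ball of radius $1/2$, they satisfy $\omega_s\le2\omega_0$, and*

$$\lambda_s=p\,\mathrm{Unif}\{\pm\gamma s\}+(1-p)\omega_s\qquad\text{and}\qquad\lambda_0=p\,\delta_0+(1-p)\omega_0$$

*have the same moments of degree less than $2q$.*

*Proof.* Let $Y=Y_\perp+Zs$, with independent summands. Here $Y_\perp$ is a standard Gaussian in $s^\perp$ conditioned on $\|Y_\perp\|^2\le2r$, an event of probability at least $1/2$. The variable $Z$ has density $h(z)=\cos^2(\pi z/2)$ on $[-1,1]$. For each integer $l$, define the signed measure

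$$\Delta_l=\tfrac12\mathrm{Law}(\gamma s+\rho_lY)+\tfrac12\mathrm{Law}(-\gamma s+\rho_lY)-\mathrm{Law}(\rho_lY).$$

It has total mass zero, and $\Delta_{-l}=\Delta_l$.

*Cancellation.* If $f$ is a polynomial of degree less than $2q$, then so is $l\mapsto\int f\,d\Delta_l$. Its finite difference of order $2q$ therefore vanishes, a device familiar from dual polynomials [18]. Hence

$$\Delta_0+\sum_{l=1}^q\theta_l\Delta_l,\qquad\text{where}\quad\theta_l=2(-1)^l\binom{2q}{q+l}\Big/\binom{2q}{q},$$

annihilates all such $f$. Note that $|\theta_l|\le2$.

*Domination.* Fix $l\ge1$, rescale space by $1/\rho_l$, and put $\eta=\sqrt\epsilon/l\le1$. The density of $\Delta_l$ becomes the density of $Y_\perp$ multiplied by

$$\tfrac12h(z-\eta)+\tfrac12h(z+\eta)-h(z).$$

This factor vanishes for $|z|>2$. Its absolute value is at most $\pi^2\eta^2/4$, since $h'$ is $(\pi^2/2)$-Lipschitz on $\mathbb R$. The standard normal density exceeds $1/19$ on $[-2,2]$, and the density of $Y_\perp$ is at most twice the Gaussian density. Therefore

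$$|\Delta_l|\le\frac{100\epsilon}{l^2}\,\nu_l .$$

Here $\nu_l$ is the law of $\rho_lg$, where $g$ is a standard Gaussian in $\mathbb R^r$ conditioned on $\|g\|^2\le2r+4$. It does not depend on $s$, and by (6) it is supported in the ball of radius $1/2$.

*Conclusion.* Let $\beta=\sum_{l=1}^q(200\epsilon/l^2)\nu_l$, and let $b_0=O(\epsilon)$ be its mass. Set

$$\omega_0=\frac{\beta}{b_0},\qquad\omega_s=\frac{\beta+\sum_l\theta_l\Delta_l}{b_0},\qquad p=\frac1{1+b_0}.$$

Then $0\le\omega_s\le2\omega_0$, and $\lambda_s-\lambda_0=p(\Delta_0+\sum_l\theta_l\Delta_l)$. ∎

### A.3 From Moments to Arbitrary Statistics

For $G\in\mathbb R^{N\times r}$, let $Q_{G,s}$ be the law of

$$x=\operatorname{sign}\big(Gy+\sqrt{1-\|y\|^2}\,g\big),\qquad y\sim\lambda_s,\quad g\sim\mathcal N(0,I_N).$$

Define $Q_{G,0}$ in the same way from $\lambda_0$.

**Lemma A.6.** *Let $G$ be standard Gaussian. For every unit vector $s$ and every $f:\{\pm1\}^N\to[-1,1]$,*

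$$\mathbb E_G\,|Q_{G,s}f-Q_{G,0}f|\le2\cdot4^{-q}.$$

*Proof.* Let $W_j$ be the squared norm of the degree-$j$ Hermite component of $f\circ\operatorname{sign}$, so that $\sum_jW_j\le1$. Fix $y,y'$ and take independent $g,g'$. The vectors

$$Gy+\sqrt{1-\|y\|^2}\,g\qquad\text{and}\qquad Gy'+\sqrt{1-\|y'\|^2}\,g'$$

are jointly Gaussian, each is standard, and their cross-covariance is $\langle y,y'\rangle I$. With $\mu=\lambda_s-\lambda_0$, the Hermite expansion gives

$$\mathbb E_G(Q_{G,s}f-Q_{G,0}f)^2=\sum_jW_j\iint\langle y,y'\rangle^j\,d\mu(y)\,d\mu(y').$$

The integrals with $j<2q$ vanish by Lemma A.5. Each remaining integral is at most $4\cdot4^{-2q}$, since $|\langle y,y'\rangle|\le1/4$ and $|\mu|$ has mass at most $2$. ∎

### A.4 Putting Everything Together

**The hard family.** Draw independent Gaussian matrices $G_1,\dots,G_k$ and independent uniform unit vectors $\mathbf s=(s_1,\dots,s_k)$. On $\Omega=\{\pm1\}^n$, which indexes the matrices $A_x$, put

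$$Q_{\mathbf s}=\bigotimes_bQ_{G_b,s_b},\qquad Q_0=\bigotimes_bQ_{G_b,0}.$$

Let $f_1,\dots,f_M$ be the basis from Lemma A.3. It does not depend on the $G_b$. Replace one factor at a time, conditioning on the other matrices $G_{b'}$. Lemma A.6 then gives $\mathbb E|Q_{\mathbf s}f_i-Q_0f_i|\le2k4^{-q}$.

Call $\mathbf s$ *good* if $Q_{\mathbf s}$ satisfies (4) and, for each $b$, at least half the entries of $G_bs_b$ have magnitude at least $1/2$. A standard normal has magnitude at least $1/2$ with probability above $0.6$. By the inequalities of Markov and Hoeffding,

$$\Pr[\mathbf s\text{ is not good}]\le 2kM4^{-q}/\tau+ke^{-N/50}\le n^{-3}.$$

Also, since $r\le N/4$, we have $\|G_b\|\le2\sqrt N$ except with probability $e^{-N/8}$. We can therefore fix $G_1,\dots,G_k$ so that all these norm bounds hold and $\mathbf s$ is good with probability at least $1-n^{-2}$. This also fixes $Q_0$ and $L^*$.

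Let $E_b$ be the event that block $b$ of the test matrix uses the component $y=\pm\gamma s_b$. It has probability $p$. Given $E_b$ and the sign of $y$, the entries of $x_b$ are independent, with mean vector $\pm\xi_b$, where

$$\xi_b=\psi\Big(\gamma G_bs_b/\sqrt{1-\gamma^2}\Big),\qquad\psi(z)=\mathbb E_{g\sim\mathcal N(0,1)}\operatorname{sign}(z+g).$$

Here $\psi$ acts entrywise. It is odd, increasing and $\sqrt{2/\pi}$-Lipschitz, and $\psi(z)\ge z/2$ on $[0,1]$.

**A good sketch exists.** For good $\mathbf s$, let $S^*$ be block diagonal with rows $v_b=\operatorname{sign}(G_bs_b)$, where $\operatorname{sign}(0)=1$. Then

$$\langle v_b,\xi_b\rangle\ge(N/2)\,\psi(\gamma/2)\ge\gamma N/8 .$$

Equation (3) and Lemma A.2(a) give $\mathrm{err}(S^*,Q_{\mathbf s})\le512\epsilon+(1-p)=O(\epsilon)$.

**The learner does not find it.** Let $\mathbf s$ be uniform, and let $S$ be the learner's output given $L^*$ and $t$ draws from $Q_{\mathbf s}$.

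The map $s_b\mapsto\xi_b$ is odd, with Lipschitz constant at most $\gamma\|G_b\|\le2/\sqrt\epsilon$. In particular, $\|\xi_b\|^2\le4/\epsilon$. Concentration on the sphere [20, Theorem 5.1.4] gives $\mathbb Ee^F\le e^{O(K^2/r)}$ for every $K$-Lipschitz function $F$ of mean zero. So $\xi_b$ satisfies the hypothesis of Lemma A.4 with $\sigma^2=O(1/(\epsilon r))$.

A random sign of mean $a$ has divergence at most $a^2$ from a uniform sign. By convexity of divergence and $\omega_s\le2\omega_0$,

$$\mathrm{KL}(Q_{G_b,s_b}\,\|\,Q_{G_b,0})\le\|\xi_b\|^2+\ln2\le5/\epsilon .$$

The blocks are independent and $L^*$ is fixed, so $I(s_b;S)\le5t/\epsilon$.

The event $E_b$ is independent of $(\mathbf s,S)$. Given $E_b$, $\mathbf s$ and $S$, the second moment matrix of $x_b$ is at most $I+\xi_b\xi_b^\top$. Lemma A.4 now gives

$$\mathbb E\big[x_b^\top P^{(b)}x_b\mid E_b\big]\le\mathbb E\operatorname{tr}P^{(b)}+O\Big(\frac1{\epsilon r}\Big)\Big(\mathbb E\operatorname{tr}P^{(b)}+\frac{5t}\epsilon\Big).$$

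Since $r\ge(t+1)/\epsilon^3$, Lemma A.2(b) applies. The blind error, averaged over $\mathbf s$, is at least $(1-O(\epsilon))k/(k+m)$.

The vectors $\mathbf s$ that are not good contribute at most $2n^{-2}\le2\epsilon k/(k+m)$ to this average. Hence some good $\mathbf s$ has blind error at least $(1-O(\epsilon))k/(k+m)$. Apply Lemma A.3 to this $Q_{\mathbf s}$. By (5), the resulting training set satisfies both conclusions. ∎

## B Proof of Theorem 2.2

We have $n\le w_0<2n$, $w_J=k$, $\|X_j\|\le2/w_j$ and $\operatorname{tr}X_J\le J+1$.

Put $Y_j=P_jUR_jU^\top P_j$, so that $C_j=\mathbb EY_j$. The nonzero eigenvalues of $Y_j$ are those of $R_j^{1/2}U^\top P_jUR_j^{1/2}$. Since $P_j\preceq w_jX_j$,

$$\|Y_j\|\le w_j/n,\qquad\operatorname{tr}Y_j\le w_j/N. \tag{7}$$

### B.1 Implementing the Rounds

In this appendix, $q=\lfloor D/4\rfloor$ and $\Pi=UU^\top$.

**Lemma B.1.** *The average of $\ell_{\mathrm{IWW}}^q$ determines $\mathbb Ef(\Pi)$ for every polynomial $f$ of degree at most $q$.*

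*Proof.* For square $A$, the matrix $\bar U$ is orthogonal, so $\ell_{\mathrm{IWW}}=\|U^\top(S^\top S-I)\|_F^2$. Take $S^\top S=zP$, where $P$ is a rank-$k$ projector and $z\in[0,1]$. Then

$$\ell_{\mathrm{IWW}}=k-(2z-z^2)\langle\Pi,P\rangle .$$

The coefficient of $z^{2q}$ in $\mathbb E\,\ell_{\mathrm{IWW}}^q$ is $\langle\mathbb E\Pi^{\otimes q},P^{\otimes q}\rangle$. The tensor $\mathbb E\Pi^{\otimes q}$ lies in the span of the tensors $P^{\otimes q}$, so these inner products determine it. Partial traces give the lower moments, since $\operatorname{tr}\Pi=k$. ∎

**Rounds that use the loss.** Put $K=2n/w_j$, and suppose $q^2\ge K$. The spectrum of $nU^\top X_jU$ lies in $[0,K]$. Let $T_q$ be the Chebyshev polynomial, and define

$$T(z)=\frac{T_q(1-2z/K)}{T_q(1+2/K)},\qquad g(z)=\frac{1-T(z)}{1+z}.$$

Since $T(-1)=1$, the function $g$ is a polynomial of degree $q-1$. Since $T_q(1+2/K)\ge1+2q^2/K\ge2$, we have $|T|\le1/2$ on $[0,K]$. Therefore

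$$\widehat C_j=\mathbb E\big[P_jU\,g(nU^\top X_jU)\,U^\top P_j\big]$$

satisfies $\frac12C_j\preceq\widehat C_j\preceq\frac32C_j$. Together with (7), this gives (1).

The identity $U(U^\top X_jU)^iU^\top=\Pi(X_j\Pi)^i$ shows that $\widehat C_j$ is the average of a polynomial of degree at most $q$ in $\Pi$. The learner can compute it by Lemma B.1.

**Rounds that use shots.** In every other round, let $\widehat C_j$ be the average of $Y_j$ over $t_j=\lceil64(w_j/k)\ln n\rceil$ fresh shots. The trace bound in (1) follows from (7).

For the other bound we use the matrix Chernoff inequality [19]. An average of $t_j$ independent positive semidefinite $n\times n$ matrices, each with mean $I$ and norm at most $B$, is at least $I/2$ except with probability $ne^{-t_j/(8B)}$. Conditioning on earlier rounds, apply this to

$$(C_j+I/N)^{-1/2}(Y_j+I/N)(C_j+I/N)^{-1/2}.$$

By (7), its norm is at most $2w_j/k$. So (1) holds except with probability $n^{-3}$.

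These rounds have $w_j<2n/\max(q,1)^2$, and the $w_j$ decrease geometrically. They use $O(N\log n/(D+1)^2)$ shots in total. By hypothesis this number is less than $t+1$, and hence at most $t$.

### B.2 Comparing with the Best Sketch

Assume (1) holds in every round. The failure event adds at most $2Jn^{-3}$ to the expected error, which the claimed bound absorbs. Write $R=R_J$ and $\Gamma=\mathbb E[URU^\top]$.

**Lemma B.2.** $\|\Gamma\|\le9(J+1)/N$.

*Proof.* Put $F_j=P_j-P_{j+1}$ for $j<J$, and $F_J=P_J$. These are mutually orthogonal projectors that sum to $I$.

For $j<J$, the choice of $P_{j+1}$ gives $\|F_j\widehat C_jF_j\|\le\operatorname{tr}\widehat C_j/w_{j+1}\le4/N$. By (1), $\|F_jC_jF_j\|\le9/N$. For $j=J$, the same bound follows from (7).

Since $R\preceq R_j$, we have $F_j\Gamma F_j\preceq F_jC_jF_j$. For every vector $v$,

$$\|\Gamma^{1/2}v\|\le\sum_j\|\Gamma^{1/2}F_jv\|\le\frac3{\sqrt N}\sum_j\|F_jv\|\le3\sqrt{\frac{J+1}N}\,\|v\|.\qquad∎$$

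Let $P^*$ project onto the row space of $S^*$, and put $Z=I+NU^\top P^*U$. Lemma A.1 and (2) give

$$\mathbb E\operatorname{tr}Z^{-1}\le k\big(\mathrm{err}(S^*,\mathcal A)+1/N\big).$$

Since $R^2\preceq R\preceq I$, Lemma B.2 gives

$$\mathbb E\operatorname{tr}(R^2Z)\le k+N\operatorname{tr}(P^*\Gamma)\le10(J+1)k .$$

Apply Cauchy–Schwarz to $\operatorname{tr}R=\operatorname{tr}(RZ^{1/2}\cdot Z^{-1/2})$. We obtain

$$\tfrac1k\,\mathbb E\operatorname{tr}R\le\sqrt{10(J+1)\big(\mathrm{err}(S^*,\mathcal A)+1/N\big)}. \tag{8}$$

### B.3 Rounding to a Sketch

Fix $A$ and $X_J\succ0$. Put $W=U^\top X_JU$, and write $X_J^{1/2}U=VW^{1/2}$, where $V$ has orthonormal columns. Then $SU=(HV)W^{1/2}$, and $HV$ is a standard Gaussian $6k\times k$ matrix. Let

$$\kappa=k\|S\|^2/\sigma_{\min}(HV)^2 .$$

The projector $P$ onto the row space of $S$ satisfies $P\succeq S^\top S/\|S\|^2$. Hence $NU^\top PU\succeq nW/\kappa$. Almost surely $S$ has rank $6k$, so Lemma A.1 and (2) give

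$$\mathrm{err}(S,A)\le\tfrac1k\operatorname{tr}(I+nW/\kappa)^{-1}\le(1+\kappa)\,\tfrac1k\operatorname{tr}R .$$

Standard Gaussian estimates [9, Section 10] give

$$\mathbb E\|S\|^4=O\big((\operatorname{tr}X_J+k\|X_J\|)^2\big)=O(J^2),\qquad\mathbb E\,\sigma_{\min}(HV)^{-4}=O(k^{-2}).$$

By Cauchy–Schwarz, $\mathbb E_H\,\kappa=O(J)$ for every $A$. Averaging over $A$ and applying (8) proves the theorem. ∎

**Remark.** At the endpoint $t=0$, plain minimization of a suitable loss also suffices on square spiked matrices. For $\delta\in(0,1/2)$, take a shifted Chebyshev polynomial $T$ of degree $O(\sqrt N\log(1/\delta))$ with $T(-1/(N-1))=1$ and $|T|\le\delta$ on $[0,1]$. Then $g=\phi\cdot(1-T)$ is a polynomial. By Lemma A.1, the loss $\frac1k\operatorname{tr}g(U^\top S^\top SU)$ equals $(1\pm\delta)\,\mathrm{err}(S,A)$ whenever $S$ has $m\ge k$ orthonormal rows.

## C Proof of Theorem 2.3

**The matrices.** Let $T$ be a large integer. For $a\in[T]$, put $e(a)=(\cos(a/T),\sin(a/T))^\top$. Any two of these vectors are linearly independent.

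For $\alpha\in[T]^d$, let $B_\alpha\in\mathbb R^{2d\times d}$ be block diagonal with columns $e(\alpha_1),\dots,e(\alpha_d)$. Its columns are orthonormal. So $B_\alpha A_x$ is spiked, and

$$\mathrm{err}(S,B_\alpha A_x)=\mathrm{err}(SB_\alpha,A_x).$$

Index these matrices by $(x,\alpha)\in\Omega=\{\pm1\}^d\times[T]^d$, and take the basis $f_1,\dots,f_M$ from Lemma A.3.

**Angles that the loss cannot separate.** Let $\tau_0=\epsilon/((t+1)n^{3D+1})\le\tau$. Color each $\alpha$ by the list of integers $\lfloor f_j(x,\alpha)/\tau_0\rfloor$, over all $j$ and $x$. The number of colors is bounded independently of $T$.

By Erdős's box theorem [8], for large $T$, any subset of $[T]^d$ of fixed positive density contains a box $\prod_i\{\alpha_i^+,\alpha_i^-\}$ with $\alpha_i^+\ne\alpha_i^-$. Fix such a box within one color class.

For $s\in\{\pm1\}^d$, define $Q_s$ as follows. Draw $y\in\{\pm1\}^d$ uniformly and set $\alpha_i=\alpha_i^{y_i}$. Then draw the coordinates of $x$ independently, the $i$th with mean $\gamma s_iy_i$. Let $Q_0$ have uniform $x$ and $\alpha=\alpha^+$.

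Under $Q_s$ the marginal of $x$ is uniform, and the box is monochromatic. Hence every $Q_s$ satisfies (4).

**A good sketch exists.** Choose $a_i\in\mathbb R^2$ with $\langle a_i,e(\alpha_i^\pm)\rangle=\pm s_i$. Form $S^*\in\mathbb R^{k\times2d}$ by placing $a_i^\top$ in columns $2i-1$ and $2i$ of row $b$, where $b$ is the block containing $i$. Each column has at most one nonzero entry.

The matrix $S^*B_\alpha$ is block diagonal, and its rows $v_b$ have entries $s_iy_i$. So $\langle v_b,x_b\rangle$ has mean $\gamma N$ and variance at most $N$. Equation (3) and Lemma A.2(a) give $\mathrm{err}(S^*,Q_s)=O(\epsilon)$.

**The learner does not find it.** Let $s$ be uniform, with blocks $s^{(b)}$. Let $S$ be the learner's output given $L^*$ and $t$ draws from $Q_s$. Block $b$ of a draw $(x,y)$ has divergence at most $\gamma^2N=1/\epsilon$ from the uniform distribution. Hence $I(s^{(b)};S)\le t/\epsilon$.

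For a fresh test matrix, let $P$ project onto the row space of $SB_\alpha$. Let $\widetilde P^{(b)}$ be the $b$th diagonal block of $\operatorname{diag}(y)P\operatorname{diag}(y)$. This matrix is a function of $(S,y)$, and $y$ is independent of $(s,S)$. Lemma A.4 with $\sigma=1$ gives

$$\begin{aligned}\mathbb E\,x_b^\top P^{(b)}x_b&\le\mathbb E\operatorname{tr}P^{(b)}+\gamma^2\,\mathbb E\,s^{(b)\top}\widetilde P^{(b)}s^{(b)}\\&\le(1+4\gamma^2)\,\mathbb E\operatorname{tr}P^{(b)}+4\gamma^2t/\epsilon .\end{aligned}$$

The hypothesis gives $\gamma^2\le\epsilon^2/(t+1)$, so Lemma A.2(b) applies with $p=1$. Some $s$ therefore has blind error at least $(1-O(\epsilon))k/(k+m)$. Lemma A.3 and (5) complete the proof. ∎
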